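\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Expansion of divergence under $m$-projection on finite sets\\
and its application to the reverse em-problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi (arXiv:2403.09252) studied the reverse em-problem, which maximizes the
divergence from an exponential family over a mixture family, under the hypothesis
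that the $m$-projection expands divergence. In his two classical examples, the
channel capacity and the secrecy capacity, the expansion is at most twofold, and
the Arimoto--Blahut algorithm rests on this bound. We ask which other exponential
families have the same property, and we answer this question for all exponential
families on finite sets. Let $\kappa\ge1$ be the least factor that bounds the
expansion of the Kullback--Leibler divergence under the $m$-projection. We show
that $\kappa$ never lies strictly between $1$ and $2$, while every other value in
$[1,\infty]$ occurs. Further, $\kappa\le2$ holds exactly when the family, reduced
to its sufficient statistic, consists of all mixtures of disjointly supported
models of two kinds. One is the independence model of two variables. The other is
the model $P(i,j)\propto w_{ij}x_ix_j$ with a fixed entrywise nonnegative and
positive semidefinite matrix $w$. These are therefore exactly the families for
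which Arimoto's variational formula holds on every mixture family. We also show
that, for a hierarchical model, $\kappa$ is the number of maximal interaction sets
in the decomposable case and is infinite otherwise.
\end{abstract}

\section{Introduction}\label{S1}
The $m$-projection $\Gamma$ onto an exponential family $\E$ sends a distribution
$P$ to the element of $\E$ that minimizes the Kullback--Leibler divergence
$D(P\|\,\cdot\,)$. It is the maximum likelihood map of $\E$, and it is one of the
two steps of the em-algorithm \cite{AN}. Toyota \cite{Toyota} viewed the channel
capacity as the maximum of $D(P\|\Gamma P)$ over a mixture family $\M$, and proposed
to calculate it by running the em-algorithm backward. Hayashi \cite{H1} developed
a general theory of this reverse em-problem. His convergence theorem assumes
\begin{align}
D(P\|Q)\le D(\Gamma P\|\Gamma Q)\qquad (P,Q\in\M),\label{B2}
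\end{align}
which is Condition (B2) of \cite{H1}. Thus the theory makes use of the fact that
an $m$-projection, unlike a stochastic map, can increase divergence.

It is then natural to ask how large this increase can be. We denote by $\kappa(\E)$
the least constant $k\ge1$ such that
\begin{align}
D(\Gamma P\|\Gamma Q)\le k\,D(P\|Q)\label{DEF}
\end{align}
for all distributions $P$ and $Q$ of full support. The classical examples in
\cite{H1} use the family of product distributions, for the channel capacity, and
the family of Markov chains $X-Z-Y$, for the secrecy capacity. Both satisfy
\eqref{DEF} with $k=2$. This value has an algorithmic meaning. The inequality with
$k=2$ is equivalent to the formula
\begin{align}
D(P\|\Gamma P)=\max_Q\big(D(P\|\Gamma Q)-2D(P\|Q)\big),\label{ARI}
\end{align}
and for a channel, alternating maximization of the right-hand side is the algorithm
of Arimoto \cite{Arimoto} and Blahut \cite{Blahut}. Our question is the following.
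\begin{quote}
Which exponential families satisfy \eqref{DEF} with $k=2$? Can an $m$-projection
expand divergence, but only by a factor smaller than $2$?
\end{quote}

The closest earlier work is \cite[Section 6]{H2}. There, an inequality of the form
\eqref{DEF} appears as the hypothesis under which a generalized Arimoto--Blahut
algorithm, which extends that of \cite{RISB}, applies to the reverse em-problem.
It is noted in \cite[Section 2]{H2} that such a hypothesis holds on a compact
neighborhood when the constant is large enough. In optimization, inequalities of
this kind are called relative smoothness \cite{BBT,LFN}. Rauh \cite{Rauh} found a
gap for another invariant: $\sup_P D(P\|\Gamma P)$ is either $0$ or at least
$\log 2$. His invariant is unbounded on independence models of two variables,
whereas $\kappa$ equals $2$ on all of them. To our knowledge, neither the possible
values of $\kappa$ nor the families with $\kappa\le2$ have been determined before.

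We answer both questions for an arbitrary exponential family on a finite set
(Theorem \ref{T1}). First, $\kappa(\E)<2$ implies $\kappa(\E)=1$. Second, the
families with $\kappa(\E)\le2$ are built from two kinds of components. The first
kind is the independence model of two variables, which yields the two classical
examples of \cite{H1}. The second kind is the symmetric model
$P(i,j)\propto w_{ij}x_ix_j$ with a nonnegative positive semidefinite matrix $w$.
No other component occurs. We assume nothing about the sufficient statistic or the
reference measure.

The main difficulty is to exclude all other families. We let a member of $\E$
degenerate toward the boundary, which turns \eqref{DEF} into a restriction on affine
functions on the convex support. The same method shows that $\kappa$ does not
increase when we pass to a face or to a section near a vertex. An induction on the
dimension then determines the convex support. These tools also give the exact value
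of $\kappa$ for every hierarchical model on finite alphabets (Theorem \ref{T3}).

The paper proceeds as follows. Section \ref{S2} expresses $\kappa$ through second
moments. Section \ref{S3} treats the basic examples. Section \ref{S4} states the
classification and prepares the tools for its proof. Section \ref{S5} deals with
hierarchical models, and Section \ref{S6} applies the results to the reverse
em-problem. The appendices contain the proofs of the three theorems.

\section{Exponential family and expansion coefficient}\label{S2}
\subsection{Exponential family and $m$-projection}
Let $\Omega$ be a finite set, and let $\PP(\Omega)$ be the set of distributions with
full support on $\Omega$. For a signed measure $u$ and a function $f$, we write
$u[f]:=\sum_\omega u(\omega)f(\omega)$. A positive function $\nu$ on $\Omega$ and a
map $T:\Omega\to\R^d$ define the exponential family $\E=\{P_\theta\}_{\theta\in\R^d}$ by
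\begin{align}
P_\theta(\omega):=\nu(\omega)e^{\langle\theta,T(\omega)\rangle-F(\theta)},\qquad
F(\theta):=\log\sum_\omega\nu(\omega)e^{\langle\theta,T(\omega)\rangle}.
\end{align}
We set
\begin{align}
A:=T(\Omega),\qquad c(a):=\sum_{\omega:\,T(\omega)=a}\nu(\omega),\qquad
\Delta:=\conv A,
\end{align}
and call $(A,c)$ the {\it configuration} and $\Delta$ the {\it convex support} of
$\E$. The distributions of $T$ under the members of $\E$ form the exponential family
\begin{align}
\E(A,c):=\{\pi\in\PP(A)\mid \pi\propto c\,e^{f}\hbox{ for an affine function }f\}.
\end{align}
Two configurations are {\it equivalent} when an affine bijection between their
affine hulls identifies the two sets, and identifies the two weights up to a factor
$e^f$ with $f$ affine. The {\it mean} of a distribution $Q$ on $A$ is $\sum_aQ(a)a$.

We use the following standard facts \cite{AN,BN}. Each point in the relative
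interior of $\Delta$ is the mean of exactly one element of $\E(A,c)$. For
$P\in\PP(\Omega)$, the $m$-projection $\Gamma P$ is the unique element of $\E$ with
$(\Gamma P)[T]=P[T]$. It satisfies the Pythagorean relation
\begin{align}
D(P\|R)=D(P\|\Gamma P)+D(\Gamma P\|R)\qquad(R\in\E).\label{PYT}
\end{align}

\subsection{Expansion coefficient}
\begin{definition}[Expansion coefficient]
The {\it expansion coefficient} $\kappa(\E)$ is the least $k\ge1$ such that
\eqref{DEF} holds for all $P,Q\in\PP(\Omega)$. If there is no such $k$, we set
$\kappa(\E):=\infty$.
\end{definition}

The next lemma is the Hessian test for relative smoothness \cite{BBT,LFN}, written
in a dual form.

\begin{lemma}\label{L1}
For a real number $k\ge1$, the following conditions are equivalent.
\begin{description}
\item[(K1)] $\kappa(\E)\le k$.
\item[(K2)] The differential of $\Gamma$ increases the Fisher norm of every tangent
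vector of $\PP(\Omega)$ by a factor of at most $\sqrt k$.
\item[(K3)] Let $\pi\in\E(A,c)$, and let $Q$ be any distribution on $A$ with the same
mean as $\pi$, not necessarily of full support. Then $Q[f^2]\le k\,\pi[f^2]$ for every
affine function $f$.
\end{description}
\end{lemma}

\begin{proof}
All three conditions hold when $A$ is a point. Otherwise, we may assume $\aff A=\R^d$.
Let $F^*$ be the Legendre transform of $F$. As functions of $(P,Q)$, the quantities
$D(\Gamma P\|\Gamma Q)$ and $D(P\|Q)$ are the Bregman divergences of $F^*(P[T])$ and
$P[\log P]$, respectively. Hence (K1) says that $kP[\log P]-F^*(P[T])$ is convex on
$\PP(\Omega)$. Let $\Sigma$ be the covariance matrix of $T$ under $\Gamma Q$. By taking
the Hessian, this convexity is equivalent to
\begin{align}
u[T]^{\top}\Sigma^{-1}u[T]\le k\sum_\omega\frac{u(\omega)^2}{Q(\omega)}\label{HES}
\end{align}
for all $Q\in\PP(\Omega)$ and all $u$ with $u[1]=0$. This is (K2).

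The left-hand side of \eqref{HES} is the maximum of
$u[f(T)]^2/\Var_{\Gamma Q}f(T)$ over nonconstant affine functions $f$. By the
Cauchy--Schwarz inequality, the maximum of $u[f(T)]^2/\sum_\omega u(\omega)^2Q(\omega)^{-1}$
over nonzero $u$ with $u[1]=0$ is $\Var_Qf(T)$. Hence \eqref{HES} is equivalent to
$\Var_Qf(T)\le k\Var_{\Gamma Q}f(T)$ for all $Q$ and $f$. Since $f(T)$ has the same
expectation under $Q$ and $\Gamma Q$, and $k\ge1$, we may replace the variances by second
moments. This gives (K3) for distributions of full support. A general $Q$ in (K3) is
the limit of $(1-\epsilon)Q+\epsilon\pi$.
\end{proof}

By (K3), $\kappa(\E)$ depends only on the equivalence class of the configuration.
We also denote it by $\kappa(A,c)$. For $G\subset A$, we write $\kappa(G,c)$ for
$\kappa(G,c|_G)$.

\section{Examples of expansion coefficient}\label{S3}
\subsection{Product type}
Let $m,n\ge2$, and let $e_i$ and $e_j'$ be the standard basis vectors of $\R^m$ and
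$\R^n$. The independence model of $X\in\{1,\dots,m\}$ and $Y\in\{1,\dots,n\}$ has the
configuration
\begin{align}
A=\{(e_i,e'_j)\}_{i,j},\qquad c\equiv1.\label{PRO}
\end{align}
A configuration equivalent to \eqref{PRO} is said to be of {\it product type}. It
satisfies $\kappa\le2$ because
\begin{align}
D(\Gamma P\|\Gamma Q)=D(P_X\|Q_X)+D(P_Y\|Q_Y)\le2D(P\|Q).\label{PRO2}
\end{align}

\subsection{Pair type}
Let $w$ be a symmetric $n\times n$ matrix, $n\ge1$, with nonnegative entries and
positive diagonal entries. On the set $\{(i,j)\mid w_{ij}>0\}$, we consider the
distributions $P(i,j)\propto w_{ij}x_ix_j$ with parameters $x_1,\dots,x_n>0$. Their
configuration is
\begin{align}
A_w:=\{e_i+e_j\mid w_{ij}>0\},\qquad c_w(2e_i):=w_{ii},\qquad
c_w(e_i+e_j):=2w_{ij}\quad(i\ne j).
\end{align}
A configuration is of {\it pair type} when it is equivalent to $(A_w,c_w)$ for such
a matrix $w$ that is also positive semidefinite. For example, $w_{ij}\equiv1$ gives two
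independent and identically distributed variables, and $w=I$ gives all distributions
of full support on $n$ points.

\begin{lemma}\label{L2}
We have $\kappa(A_w,c_w)\le2$ if and only if $w$ is positive semidefinite. When $n=2$,
$w_{11}=w_{22}=1$, and $w_{12}=r>1$, we have $\kappa(A_w,c_w)=1+r$.
\end{lemma}

\begin{proof}
We describe $\pi\in\E(A_w,c_w)$ by a vector $x$ with $\sum_{i,j}w_{ij}x_ix_j=1$. Its
mean is $2p$, where $p_i:=\sum_jw_{ij}x_ix_j$. An affine function on $A_w$ has the form
$f(e_i+e_j)=g_i+g_j$. Since $(g_i+g_j)^2\le2g_i^2+2g_j^2$, every $Q$ with mean $2p$
satisfies $Q[f^2]\le4\sum_ip_ig_i^2$, and equality holds when $Q(2e_i)=p_i$. With
$y_i:=x_ig_i$, we obtain
\begin{align}
k\,\pi[f^2]-\max_QQ[f^2]=2(k-2)\sum_ip_ig_i^2+2k\sum_{i,j}w_{ij}y_iy_j.\label{PAI}
\end{align}
The first statement follows from Lemma \ref{L1} with $k=2$.

In the second case, the first statement gives $\kappa>2$. For $k\ge2$ and
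$t:=x_2/x_1$, the right-hand side of \eqref{PAI} is twice the quadratic form in $y$
with the matrix
\begin{align*}
\begin{pmatrix}2k-2+(k-2)rt&kr\\ kr&2k-2+(k-2)r/t\end{pmatrix}.
\end{align*}
Its determinant is smallest at $t=1$, where it is nonnegative exactly when $k\ge1+r$.
\end{proof}

\begin{remark}
The sufficiency of positive semidefiniteness is a finite form of a known fact in
entropic optimal transport, the convexity of the Sinkhorn negentropy for a positive
kernel \cite{Feydy}.
\end{remark}

\subsection{Join}
We say that $A$ is the {\it join} of its nonempty subsets $A_1,\dots,A_r$ when they
partition $A$, and any affine functions given separately on $A_1,\dots,A_r$ are the
restrictions of a single affine function. In this case, $\E(A,c)$ consists of all
mixtures $\sum_zq(z)\pi_z$, where $q$ has full support and $\pi_z\in\E(A_z,c)$. For
example, the family of Markov chains $X-Z-Y$ is a join of configurations of product
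type, one for each value of $Z$.

\begin{lemma}\label{L3}
If $A$ is the join of $A_1,\dots,A_r$, then $\kappa(A,c)=\max_z\kappa(A_z,c)$.
\end{lemma}

\begin{proof}
If $f$ is affine on $A$, so is its product with the indicator function of $A_z$.
Hence $Q$ has the same mean as $\pi=\sum_zq(z)\pi_z$ exactly when $Q=\sum_zq(z)Q_z$,
where $Q_z$ is a distribution on $A_z$ with the same mean as $\pi_z$. Therefore (K3) for
$A$ is equivalent to (K3) for all $A_z$.
\end{proof}

\section{Classification of exponential families}\label{S4}
\subsection{Main theorem}
We call a configuration {\it standard} when it is a join of one or more
configurations, each of product type or of pair type. In statistical terms, the
sufficient statistic consists of a label $Z$ with an arbitrary distribution and a
pair of variables. Given $Z=z$, this pair is either an ordered pair of independent
variables, or an unordered pair drawn from a model of pair type. The parameters for
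different values of $z$ are unrelated.

\begin{theorem}\label{T1}
Let $\E$ be an exponential family on a finite set, with configuration $(A,c)$.
\begin{description}
\item[(i)] $\kappa(\E)\le2$ if and only if $(A,c)$ is standard.
\item[(ii)] If the points of $A$ are affinely independent, then $\kappa(\E)=1$.
Otherwise, $\kappa(\E)\ge2$.
\item[(iii)] As $\E$ varies, the set of values of $\kappa(\E)$ is $\{1\}\cup[2,\infty]$.
\end{description}
\end{theorem}

Theorem \ref{T1} is proven in Appendix \ref{AB}. The families with affinely
independent $A$ are the convex exponential families studied in \cite{MA}. For them,
$\Gamma$ is a stochastic map.

The main step is to determine the convex support. An {\it array} is a set
$\{g_{ij}\}_{i\le m,\,j\le n}$ with $m,n\ge2$ that is the image of the set in
\eqref{PRO} under an injective affine map. Its convex hull is a product of two
simplices. We call a polytope {\it basic} when its vertex set is a join of
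{\it blocks}, each of which is a singleton or an array.

\begin{theorem}\label{T2}
If $\kappa(A,c)\le2$, then the polytope $\Delta=\conv A$ is basic.
\end{theorem}

Theorem \ref{T2} is proven in Appendix \ref{AA}. The rest of this section prepares
the tools for both proofs.

\subsection{Evaluation by degeneration}
The following lemma gives lower bounds on $\kappa$ that do not involve the weight $c$.

\begin{lemma}\label{L4}
Assume $\dim\Delta\ge1$. Let $\phi$ be an affine function that is nonnegative on $A$,
and suppose that $B:=\{a\in A\mid\phi(a)\le1\}$ is contained in no facet of $\Delta$.
\begin{description}
\item[(i)] $\max_A\phi\le\kappa(A,c)$.
\item[(ii)] If $\aff B\ne\aff A$, then $\kappa(A,c)=\infty$.
\end{description}
\end{lemma}

\begin{proof}
We work with the family $\E(A,c)$ on $A$, and assume $\kappa:=\kappa(A,c)<\infty$. Let
$U$ be the uniform distribution on $B$. Its mean lies on no facet, so it is also the
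mean of some $R\in\E(A,c)$. Put $\mu:=\min_A\phi\in[0,1]$. For $0<\epsilon<1$, let
$\pi_\epsilon\in\E(A,c)$ be proportional to $c\,\epsilon^{\phi-\mu}$. With
$\beta:=\min_ac(a)/\sum_ac(a)$, we have
\begin{align}
\beta\,\epsilon^{\phi(a)-\mu}\le\pi_\epsilon(a)\le\beta^{-1}\epsilon^{\phi(a)-\mu}
\qquad(a\in A).\label{DG1}
\end{align}
In particular, $\pi_\epsilon\ge\beta\epsilon^{1-\mu}U$. Hence
\begin{align}
Q_\epsilon:=\pi_\epsilon+\beta\epsilon^{1-\mu}(R-U)\ \ge\ \beta\epsilon^{1-\mu}R
\label{DG2}
\end{align}
is a distribution of full support, and $\Gamma Q_\epsilon=\pi_\epsilon$.

Let $a$ be a vertex of $\Delta$ that maximizes $\phi$. The point mass at $a$ is a limit
of elements of $\E(A,c)$, and these are fixed by $\Gamma$. Taking this limit for $P$ in
\eqref{DEF}, we obtain $-\log\pi_\epsilon(a)\le-\kappa\log Q_\epsilon(a)$. We divide by
$\log(1/\epsilon)$ and let $\epsilon\to0$. Then \eqref{DG1} and \eqref{DG2} give
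$\phi(a)-\mu\le\kappa(1-\mu)$. Since $\kappa\ge1$ and $\mu\ge0$, this proves (i).

If $\aff B\ne\aff A$, some affine function $f$ vanishes on $B$ but not on all of $A$.
Then \eqref{DG1} gives $\pi_\epsilon[f^2]=o(\epsilon^{1-\mu})$, while \eqref{DG2} gives
$Q_\epsilon[f^2]\ge\beta\epsilon^{1-\mu}R[f^2]$ with $R[f^2]>0$. This contradicts (K3),
which proves (ii).
\end{proof}

\subsection{Reduction to faces and vertex sections}
\begin{lemma}\label{L5}
Let $\phi$ be an affine function such that $G:=\{a\in A\mid\phi(a)=1\}$ is nonempty and
at most one point of $A$ satisfies $\phi<1$. Then $\kappa(G,c)\le\kappa(A,c)$. In
particular, $\kappa(A\cap K,c)\le\kappa(A,c)$ for every nonempty face $K$ of $\Delta$.
\end{lemma}

\begin{proof}
Assume $k:=\kappa(A,c)<\infty$. Let $\pi'\in\E(G,c)$, let $Q'$ be a distribution on $G$
with the same mean, and let $f$ be affine. If a point $v\in A$ has $\phi(v)<1$, we add a
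multiple of $\phi-1$ to $f$ so that $f(v)=0$. This does not change $f$ on $G$.

We choose an affine function $h$ with $\pi'=ce^h$ on $G$, and define the measure
$\sigma_\epsilon:=c\,e^h\epsilon^{\phi-1}$ on $A$. It is proportional to an element of
$\E(A,c)$, and it agrees with $\pi'$ on $G$. Hence $\sigma_\epsilon+Q'-\pi'$ is
nonnegative, and it has the same total mass and first moment as $\sigma_\epsilon$.
Condition (K3) for $A$ gives
\begin{align*}
\sigma_\epsilon[f^2]+Q'[f^2]-\pi'[f^2]\le k\,\sigma_\epsilon[f^2].
\end{align*}
Since $\sigma_\epsilon[f^2]\to\pi'[f^2]$ as $\epsilon\to0$, we obtain (K3) for $G$. For a
face $K$, we take $\phi$ equal to $1$ on $K$ and larger than $1$ on $\Delta\setminus K$.
\end{proof}

Lemma \ref{L5} and Lemma \ref{L4}(i) give the test that we use most often.

\begin{corollary}\label{C1}
Let $K$ be a face of $\Delta$ of positive dimension, possibly $\Delta$ itself. Let $\phi$
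be an affine function that is nonnegative on $K$. If the points of $A\cap K$ with
$\phi\le1$ affinely span $\aff K$, then $\phi\le\kappa(A,c)$ on $K$.
\end{corollary}

The next lemma realizes the vertex figure of $\Delta$ by points of $A$.

\begin{lemma}\label{L6}
Assume $\kappa(A,c)<\infty$ and $\aff A=\R^d$ with $d\ge2$. Suppose that the origin is a
vertex of $\Delta$. Then there is a linear function $\ell$ such that
$G:=\{a\in A\mid\ell(a)=1\}$ satisfies $\cone G=\cone A$ and $\kappa(G,c)\le\kappa(A,c)$.
\end{lemma}

\begin{proof}
The linear functions that are at least $1$ on $A\setminus\{0\}$ form a nonempty
polyhedron. It contains no line because $A$ spans $\R^d$. We take an extreme point $\ell$
of this polyhedron. Then $G$ linearly spans $\R^d$, and Lemma \ref{L5} gives
$\kappa(G,c)\le\kappa(A,c)$.

Suppose that some $a\in A$ lies outside $\cone G$. Then a facet of $\cone G$ is defined by
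a linear function $\psi$ with $\psi\ge0$ on $G$ and $\psi(a)<0$. For small $\delta>0$, the
function $\phi:=\ell+\delta\psi$ is nonnegative on $A$, and
\begin{align*}
B:=\{b\in A\mid\phi(b)\le1\}=\{0\}\cup(G\cap\ker\psi).
\end{align*}
The affine hull of $B$ is the hyperplane $\ker\psi$. Since $\psi$ takes both signs on $A$,
the set $B$ lies in no facet of $\Delta$. Lemma \ref{L4}(ii) then gives
$\kappa(A,c)=\infty$, a contradiction.
\end{proof}

\subsection{Evaluation at a center of symmetry}
We also need one estimate at an interior point.

\begin{lemma}\label{L7}
Suppose that $\kappa(A,c)\le2$ and that, in suitable affine coordinates,
$\Delta=\conv\{\pm e_1,\dots,\pm e_d\}$ with $d\ge2$. Then $d=2$, the set $A$ consists of
the four vertices, and $c(e_1)c(-e_1)=c(e_2)c(-e_2)$.
\end{lemma}

\begin{proof}
Let $\pi\in\E(A,c)$ have mean $0$. We apply (K3) to the uniform distribution on
$\{\pm e_i\}$ and the coordinate function $x_i$, and obtain $\pi[x_i^2]\ge1/2$. Hence
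$d/2\le\pi[\sum_ix_i^2]$. On $\Delta$ we have $\sum_ix_i^2\le1$, with equality only at the
vertices. Since $\pi$ has full support, it follows that $d=2$, that $A$ is the vertex
set, and that $\pi(e_i)+\pi(-e_i)=1/2$. As its mean is $0$, the distribution $\pi$ is
uniform. Thus $\log c$ is affine, which gives the last relation.
\end{proof}

\section{Hierarchical model}\label{S5}
Let $\Omega=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i$ is a
finite set with at least two elements. Let $C_1,\dots,C_m$ be nonempty subsets that
cover $\{1,\dots,n\}$, none of which contains another. The {\it hierarchical model} with
these maximal interaction sets consists of the distributions $P\in\PP(\Omega)$ of the form
$\log P(x)=\sum_jf_j(x_{C_j})$. It is {\it decomposable} when the sets can be ordered so
that, for each $j\ge2$, the set $S_j:=C_j\cap(C_1\cup\dots\cup C_{j-1})$ is contained in
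one of $C_1,\dots,C_{j-1}$.

\begin{theorem}\label{T3}
Let $\E$ be a hierarchical model as above, with $m$ maximal interaction sets. If $\E$ is
decomposable, then $\kappa(\E)=m$. Otherwise, $\kappa(\E)=\infty$.
\end{theorem}

Theorem \ref{T3} is proven in Appendix \ref{AC}. The two classical examples of \cite{H1}
have $m=2$. For Markov chains $X_1-\dots-X_n$ with $n\ge2$, we obtain $\kappa=n-1$. For
three binary variables with all pairwise interactions, no inequality of the form
\eqref{DEF} holds.

\section{Application to the reverse em-problem}\label{S6}
\subsection{Problem setting}
A mixture family $\M$ is a nonempty subset of $\PP(\Omega)$ defined by linear equations.
The reverse em-problem asks for $\sup_{P\in\M}D(P\|\Gamma P)$. For $\gamma>0$, we put
\begin{align}
J_\gamma(P,Q):=D(P\|\Gamma Q)-(1+\gamma)D(P\|Q).
\end{align}
Up to its sign, this is the extended objective function of \cite{H2} for this problem.
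Maximizing $J_\gamma(P,P^{(t)})$ over $P\in\M$ gives Algorithm \ref{AL}.

\begin{algorithm}
\caption{Generalized Arimoto--Blahut algorithm with parameter $\gamma$ \cite{H2}}
\label{AL}
\begin{algorithmic}
\STATE Start from any $P^{(1)}\in\M$;
\REPEAT
\STATE Let $R^{(t)}$ be the distribution proportional to
$P^{(t)}\big(P^{(t)}/\Gamma P^{(t)}\big)^{1/\gamma}$;
\STATE Let $P^{(t+1)}$ be the minimizer of $D(P\|R^{(t)})$ over $P\in\M$;
\UNTIL{the required precision is reached.}
\end{algorithmic}
\end{algorithm}

For example, let $\E$ be the independence model, and let $\M$ consist of the
distributions $p(x)W(y|x)$ for a fixed positive channel $W$. For the elements $P,Q\in\M$
with input distributions $p,q$, we have
\begin{align*}
J_1(P,Q)=\sum_{x,y}p(x)W(y|x)\log\frac{q(x)W(y|x)}{p(x)\sum_{x'}q(x')W(y|x')}.
\end{align*}
In this case, Algorithm \ref{AL} with $\gamma=1$ is the algorithm of
\cite{Arimoto,Blahut}.

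\subsection{Range of validity of the variational formula}
Algorithm \ref{AL} is an alternating maximization of $J_\gamma$ on every mixture family
when $\E$ satisfies the following condition.
\begin{description}
\item[(V$_\gamma$)] For every mixture family $\M$ and every $P\in\M$, we have
$D(P\|\Gamma P)=\max_{Q\in\M}J_\gamma(P,Q)$.
\end{description}
Under this condition, $D(P^{(t)}\|\Gamma P^{(t)})$ is nondecreasing in $t$. If \eqref{B2}
also holds and a maximizer $P^*\in\M$ exists, the error after $t$ steps is at most
$\gamma D(P^*\|P^{(1)})/t$ \cite[Theorem 2]{H2}. A small $\gamma$ is therefore preferable.

\begin{corollary}\label{C2}
Let $\E$ be an exponential family on a finite set, and let $\gamma>0$.
\begin{description}
\item[(i)] Condition (V$_1$) holds if and only if the configuration of $\E$ is standard.
\item[(ii)] For $\gamma<1$, Condition (V$_\gamma$) holds if and only if the points of $A$
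are affinely independent.
\item[(iii)] For a hierarchical model with $m$ maximal interaction sets, Condition
(V$_\gamma$) holds if and only if the model is decomposable and $\gamma\ge m-1$.
\end{description}
\end{corollary}

\begin{proof}
By \eqref{PYT},
\begin{align*}
J_\gamma(P,Q)=D(P\|\Gamma P)+D(\Gamma P\|\Gamma Q)-(1+\gamma)D(P\|Q).
\end{align*}
The last two terms vanish at $Q=P$, and any two distributions lie in a common mixture
family. Hence (V$_\gamma$) is equivalent to $\kappa(\E)\le1+\gamma$. The statements now
follow from Theorems \ref{T1} and \ref{T3}.
\end{proof}

\begin{remark}
Condition (V$_\gamma$) concerns all mixture families at once. On one particular mixture
family, a smaller $\gamma$ may be admissible, as in the accelerated algorithms of
\cite{MD,RISB}.
\end{remark}

\begin{remark}
The expansion coefficient also limits the exponential rate in \cite{H1}. Condition (B2+)
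there requires $(1+\alpha)D(P^*\|Q)\le D(\Gamma P^*\|\Gamma Q)$ for $Q\in\M$ near the
maximizer $P^*$, and it yields an error of order $(1+\alpha)^{-t}$ for the reverse
em-algorithm. If this inequality holds for some $Q\ne P^*$, then
$1+\alpha\le\kappa(\E)$. For a standard configuration, this means $\alpha\le1$.
\end{remark}

\section{Conclusion}\label{S7}
We have studied the largest factor by which the $m$-projection onto an exponential
family on a finite set expands divergence. This factor is either $1$ or at least $2$,
and we have listed all families for which it is at most $2$. Among models of ordered
pairs of independent variables and their joins, the list contains the families behind
the channel capacity and the secrecy capacity. Its only further component is the
symmetric model with a positive semidefinite matrix. The list thus describes exactly
where the variational formula \eqref{ARI} is valid. We have also calculated the factor
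for every hierarchical model.

Our proofs use the fact that the convex support is a polytope, so they do not cover
quantum exponential families. The family of product states, which \cite{H1} uses for
classical-quantum channels, satisfies \eqref{DEF} with $k=2$ by the argument in
\eqref{PRO2}. We do not know whether the gap between $1$ and $2$ persists in the quantum
setting.

\appendix

\section{Proof of Theorem \ref{T2}}\label{AA}
We use elementary facts on polytopes, for which we refer to \cite{Ziegler}. The
description of the faces of joins and products gives the following two properties of a
basic polytope of positive dimension.
\begin{description}
\item[(P1)] On the vertex set, consider the indicator function of a singleton block, of a
row of an array, or of a column of an array. Each of them extends to an affine function.
The zero sets of these functions in the polytope are exactly its facets. We call them the
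singleton, row, and column functions.
\item[(P2)] Two distinct vertices are nonadjacent exactly when they lie in the same array,
in different rows and in different columns. They are then opposite corners of a
two-dimensional face, and this face is a parallelogram.
\end{description}
We argue by induction on $d:=\dim\Delta$, and assume $\aff A=\R^d$. Points and segments are
basic, so we start with $d=2$.

\medskip
\noindent{\bf (Step 1):}\quad
We show that, for $d=2$, the polygon $\Delta$ is a triangle or a parallelogram. Both are
basic.

Suppose that $\Delta$ has $N\ge4$ vertices, and take four consecutive vertices
$v_1,v_2,v_3,v_4$. The segments $v_1v_3$ and $v_2v_4$ cross. Hence there are affine
coordinates $(x,y)$ and numbers $\alpha,\beta>0$ such that
\begin{align*}
v_1=(-\alpha,0),\qquad v_2=(0,1),\qquad v_3=(1,0),\qquad v_4=(0,-\beta).
\end{align*}
The function $1-y$ vanishes at $v_2$ and equals $1$ at both neighbors of $v_2$, so it is
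nonnegative on $\Delta$. Corollary \ref{C1}, evaluated at $v_4$, gives $\beta\le1$. In the
same way, the function $1-x$ gives $\alpha\le1$.

If $\alpha\beta<1$, the ray from $v_2$ through $v_1$ meets the ray from $v_3$ through $v_4$.
If $\alpha=\beta=1$, these rays are parallel. Hence, in any fixed Euclidean metric, the
interior angles at $v_2$ and $v_3$ sum to at most $180^\circ$, with equality only when
$\alpha=\beta=1$. Summing over the $N$ edges gives $2(N-2)\le N$. Thus $N=4$ and equality
holds, so $\Delta$ is a parallelogram.

\medskip
From now on, we assume $d\ge3$. By Lemma \ref{L5} and the induction hypothesis, every proper
face of $\Delta$ is basic. In particular, every two-dimensional face is a triangle or a
parallelogram.

\medskip
\noindent{\bf (Step 2):}\quad
We describe $\Delta$ near an arbitrary vertex $v$, which we take as the origin.

Let $G$ be given by Lemma \ref{L6}. The polytope $\conv G$ has dimension $d-1$, so it is
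basic. It is a vertex figure of $\Delta$ at $v$. That is, its vertices, edges, and facets
correspond to the edges, two-dimensional faces, and facets of $\Delta$ through $v$. It spans
a hyperplane that misses the origin. Hence $\R^d$ is the direct sum of the linear spans of its
blocks, and each affine function on $\conv G$ extends uniquely to a linear function.

Let $g$ belong to an array of $\conv G$. We number the rows and columns so that $g=g_{22}$.
By (P1), there is a linear function $\phi$ that equals $1$ on all other blocks and satisfies
\begin{align*}
\phi(g_{11})=0,\qquad\phi(g_{i1})=\phi(g_{1j})=1,\qquad\phi(g_{ij})=2\qquad(i,j\ge2).
\end{align*}
It is nonnegative on $\cone G\supset\Delta$. The points of $A$ with $\phi\le1$ include the
origin, and they affinely span $\R^d$ because $g_{ij}=g_{i1}+g_{1j}-g_{11}$. Corollary
\ref{C1} gives
\begin{align}
\phi\le2=\phi(g)\quad\hbox{on }\Delta.\label{TOP}
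\end{align}
Thus $tg\notin\Delta$ for $t>1$. That is, $g$ is the other endpoint of its edge, and hence is
a neighbor of $v$.

A singleton block of $\conv G$ may be an inner point of an edge of $\Delta$. We replace it by
the other endpoint of this edge, which only rescales one direct summand. This gives the
following property.
\begin{description}
\item[(N1)] The neighbors of $v=0$ are partitioned into singletons and arrays, and $\R^d$ is
the direct sum of the linear spans of these blocks. The affine hull of each block misses the
origin. The facets of $\Delta$ through $v$ are defined by the linear functions that extend the
indicator functions of the singletons, rows, and columns. These functions take only the values
$0$ and $1$ on the neighbors of $v$.
\end{description}
We also have the following property.
\begin{description}
\item[(N2)] Let $u\ne v$ be a vertex that is not adjacent to $v=0$ but shares a facet with it.
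Then $u=g+g'$ for two distinct singletons $g,g'$ of (N1).
\end{description}
Indeed, (P2) for this facet shows that $u=g+g'$, where $0,g,u,g'$ are the corners of a
two-dimensional face. Hence $g$ and $g'$ are positive multiples of adjacent vertices of
$\conv G$. Suppose that $g$ lies in an array, and define $\phi$ as above with $g=g_{22}$. Since
$g_{11}$ is not adjacent to $g_{22}$, the point $g'$ is a positive multiple of a vertex of
$\conv G$ other than $g_{11}$. Then $\phi(g')>0$ and $\phi(u)>2$, which contradicts
\eqref{TOP}. The same argument applies to $g'$.

\medskip
\noindent{\bf (Step 3):}\quad
Let $H$ be a facet through $v$, and let $s$ be the function in (N1) that defines it. We show
that
\begin{align}
s(u)\ge1\quad\hbox{for every vertex }u\notin H.\label{HEI}
\end{align}

Each vertex $b$ of $H$ has a neighbor outside $H$. By (N1) at $b$, the function $s$ takes one
common value $h(b)$ on all these neighbors. Let $b,b'$ be adjacent vertices of $H$. The
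two-dimensional faces containing the edge $bb'$ affinely span $\R^d$, so one of them is not
contained in $H$. It meets $H$ exactly in this edge, and it is a triangle or a parallelogram. In
both cases, $h(b)=h(b')$. Since the graph of $H$ is connected, $h(b)=h(v)=1$ for all vertices $b$
of $H$.

Now let $u$ minimize $s$ among the vertices outside $H$. It does not minimize $s$ on $\Delta$, so
it has a neighbor with a smaller value of $s$. This neighbor lies in $H$. Hence $s(u)=1$, which
proves \eqref{HEI}.

\medskip
\noindent{\bf (Step 4):}\quad
We show that every vertex shares a facet with $v=0$.

Suppose that (N1) has $p$ singletons and arrays of sizes $m_z\times n_z$. Then
\begin{align}
d=p+\sum_z(m_z+n_z-1).\label{DIM}
\end{align}
Let $\lambda$ be the linear function that equals $1$ on all neighbors of $v$. It is the sum of all
singleton functions and, for each array, of either all its row functions or all its column
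functions. Corollary \ref{C1} gives $\lambda\le2$ on $\Delta$.

Let $u$ be a vertex that shares no facet with $v$. By \eqref{HEI}, every singleton, row, and column
function is at least $1$ at $u$. Hence
\begin{align}
p+\sum_z\max(m_z,n_z)\le\lambda(u)\le2.\label{CNT}
\end{align}
Since $d\ge3$, the relations \eqref{DIM} and \eqref{CNT} leave only one case: $p=0$, there is a
single array of size $2\times2$, and $d=3$. Moreover, all four row and column functions equal $1$
at $u$. This determines $u$ as
\begin{align*}
u=g_{11}+g_{22}=g_{12}+g_{21}.
\end{align*}
Since $p=0$, there is no vertex of the kind described in (N2). Therefore the vertices of $\Delta$ are
exactly $0$, $u$, and the four points $g_{ij}$. They form three pairs with the common midpoint $u/2$.
Thus $\Delta$ is an affine image of $\conv\{\pm e_1,\pm e_2,\pm e_3\}$, which contradicts Lemma
\ref{L7}.

\medskip
\noindent{\bf (Step 5):}\quad
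We now determine $\Delta$. Let $e_1,\dots,e_p$ be the singletons at $v=0$, and let $x_1,\dots,x_p$ be
the corresponding linear functions in (N1). We write $e_{ij}:=e_i+e_j$. Let $\mathcal S$ be the graph on
$\{1,\dots,p\}$ in which distinct $i$ and $j$ are joined when $e_{ij}$ is a vertex of $\Delta$. By Step 4
and (N2), the vertex set of $\Delta$ consists of the arrays in (N1) and of
\begin{align*}
V_0:=\{0\}\cup\{e_1,\dots,e_p\}\cup\{e_{ij}\mid ij\hbox{ is an edge of }\mathcal S\}.
\end{align*}
It is the join of these sets. To see this, let affine functions be given on them, and subtract a common
constant so that the function on $V_0$ vanishes at $0$. Each function then extends to a linear function on
the corresponding direct summand in (N1), and we add these extensions.

It remains to show that $\conv V_0$ is basic. For $I\subset\{1,\dots,p\}$, the intersection $K_I$ of
$\Delta$ with the span of $\{e_i\}_{i\in I}$ is a face by (N1). Its vertices are $0$, the points $e_i$ with
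$i\in I$, and the points $e_{ij}$ for the edges of $\mathcal S$ inside $I$. Suppose that the subgraph induced
on $I$ is one of the three graphs in Table \ref{TAB}. The listed function $\phi$ is nonnegative at all
vertices of $K_I$, and the listed points with $\phi\le1$ affinely span $\aff K_I$. However, $\phi$ takes the
value $3$ on $K_I$, which contradicts Corollary \ref{C1}.

\begin{table}[ht]
\centering
\caption{Induced subgraphs excluded by Corollary \ref{C1}}\label{TAB}
\medskip
\begin{tabular}{|c|c|c|c|}\hline
Edges & Function $\phi$ & Points with $\phi\le1$ & Point with $\phi=3$\\ \hline
$12,13,23$ & $1+x_1+x_2-x_3$ & $0,e_3,e_{13},e_{23}$ & $e_{12}$\\ \hline
$12,23,34$ & $1-x_1+x_2+x_3-x_4$ & $0,e_1,e_4,e_{12},e_{34}$ & $e_{23}$\\ \hline
$12,34$ & $2+x_1-2x_2-x_3-x_4$ & $e_2,e_3,e_4,e_{12},e_{34}$ & $e_1$\\ \hline
\end{tabular}
\end{table}

If $\mathcal S$ has no edge, then $\conv V_0$ is a simplex. Otherwise, the third row of the table shows that
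the non-isolated vertices of $\mathcal S$ form one connected component. A shortest odd cycle would be a
triangle or would contain an induced path on four vertices. Hence this component is bipartite, with parts
$I_1$ and $I_2$. If $i\in I_1$ and $j\in I_2$ were not joined, a shortest path between them would also contain
an induced path on four vertices. Thus the component is complete bipartite. Therefore $V_0$ is the join of the
array
\begin{align*}
\big\{a+b\ \big|\ a\in\{0\}\cup\{e_i\}_{i\in I_1},\ b\in\{0\}\cup\{e_j\}_{j\in I_2}\big\}
\end{align*}
and the singletons $e_i$ with $i$ isolated in $\mathcal S$. Hence $\Delta$ is basic. \qed

\section{Proof of Theorem \ref{T1}}\label{AB}
A standard configuration satisfies $\kappa\le2$ by \eqref{PRO2} and Lemmas \ref{L2} and \ref{L3}. Conversely,
assume $\kappa(A,c)\le2$. A single point is of pair type, so we may assume $\dim\Delta\ge1$. By Theorem
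\ref{T2}, the polytope $\Delta$ is basic. We have to determine the points of $A$ that are not vertices, and the
weight $c$.

\medskip
\noindent{\bf (Step 1):}\quad
We show that every $a\in A$ is the midpoint of two vertices, which may coincide.

Let $s$ be one of the functions in (P1), and suppose $s(a)>0$. The vertices of the facet $\{s=0\}$ and the point
$a$ affinely span $\aff A$. Since the maximum of $s$ on $\Delta$ is $1$, Corollary \ref{C1} with $\phi=s/s(a)$
gives $s(a)\ge1/2$.

The singleton functions and the row functions sum to $1$. Hence, at $a$, either one of them equals $1$ or two of
them equal $1/2$, and the others vanish. The same holds with columns in place of rows. Within each array, the sum of
the row functions equals the sum of the column functions. We can therefore pair the rows that occur with the columns
that occur, counting a value $1$ twice. This gives two vertices whose midpoint has the same values as $a$ under all
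functions in (P1). These functions separate the points of $\Delta$, so $a$ is this midpoint.

\medskip
\noindent{\bf (Step 2):}\quad
Let $a=(g+u)/2\in A$ with distinct vertices $g$ and $u$. We show that both are singleton blocks.

Suppose that $g=g_{11}$ lies in an array. If $u$ lies in the same array, then $g$ and $u$ belong to a common
$2\times2$ subarray. Its convex hull is a parallelogram and a face of $\Delta$, and it contains $a$. This contradicts
Lemmas \ref{L5} and \ref{L7}.

If $u$ lies in another block, then $K:=\conv\{u,g_{11},g_{12},g_{21},g_{22}\}$ is a face, namely a pyramid over a
parallelogram. The values
\begin{align*}
\phi(u)=0,\qquad\phi(g_{11})=2,\qquad\phi(g_{22})=1,\qquad\phi(g_{12})=3,\qquad\phi(g_{21})=0
\end{align*}
define a nonnegative affine function on $K$. It is at most $1$ at $u$, $a$, $g_{21}$, and $g_{22}$, and these points
affinely span $\aff K$. Since $\phi(g_{12})=3$, this contradicts Corollary \ref{C1}.

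\medskip
\noindent{\bf (Step 3):}\quad
We complete the proof of (i). By Steps 1 and 2, the set $A$ is the join of the arrays and, if there are singleton
blocks, of a set $A_0$ that consists of these singletons and some of their midpoints.

On an array, Lemmas \ref{L5} and \ref{L7} give $c(g_{ij})c(g_{11})=c(g_{i1})c(g_{1j})$ for all $i,j$. Hence $\log c$ is
affine on the array, and the array is of product type. For $A_0$, we identify the singletons with $2e_1,\dots,2e_n$.
Then $(A_0,c)=(A_w,c_w)$ for a nonnegative symmetric matrix $w$ with positive diagonal entries. Lemma \ref{L3} gives
$\kappa(A_0,c)\le2$, so $w$ is positive semidefinite by Lemma \ref{L2}. Thus $(A,c)$ is standard.

\medskip
\noindent{\bf (Step 4):}\quad
We prove (ii) and (iii). If $A$ is affinely independent, a distribution on $A$ is determined by its mean. Then (K3)
holds with $k=1$.

Suppose that $A$ is affinely dependent and $\kappa\le2$. By (i), $A$ contains an array or the midpoint of an edge of
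$\Delta$. In the first case, we take a parallelogram face and the affine function with the values $0,1,1,2$ at its
corners. In the second case, we take the edge and the affine function with the values $0,1,2$ at its three points. In
both cases, Corollary \ref{C1} gives $\kappa\ge2$. This proves (ii).

In particular, a configuration of product type has $\kappa=2$. Every finite value above $2$ occurs by Lemma \ref{L2}.
The value $\infty$ occurs by Theorem \ref{T3}, whose proof does not use Theorem \ref{T1}. This proves (iii). \qed

\section{Proof of Theorem \ref{T3}}\label{AC}
The sets $C_j$ cover all variables. Hence we can identify $A$ with $\Omega$ and take $c\equiv1$. The affine functions
are then the sums $\sum_jf_j(x_{C_j})$. We use two known facts \cite{BFMY,Lauritzen}.
\begin{description}
\item[(H1)] For a decomposable model, the ordering in the definition can be chosen to start with any prescribed $C_j$.
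If a distribution $P$ has positive marginals $P_{C_1},\dots,P_{C_m}$, then $\prod_jP_{C_j}/\prod_{j\ge2}P_{S_j}$ is the
element of $\E$ with these marginals.
\item[(H2)] Join two variables by an edge when they lie in a common $C_j$. The model is decomposable if and only if this
graph has no induced cycle of length at least $4$, and every set of pairwise joined variables is contained in some $C_j$.
\end{description}

\noindent{\bf (Step 1):}\quad
Let the model be decomposable. By (H1),
\begin{align*}
D(\Gamma P\|\Gamma Q)=\sum_{j=1}^mD(P_{C_j}\|Q_{C_j})-\sum_{j=2}^mD(P_{S_j}\|Q_{S_j})\le m\,D(P\|Q).
\end{align*}
For the lower bound, we choose surjections $b_i:\mathcal X_i\to\{0,1\}$. We call $C_j$ odd at $x$ when
$\sum_{i\in C_j}b_i(x_i)$ is odd. The number $\phi(x)$ of odd sets is a nonnegative affine function.

In an ordering as in (H1), each set contains a variable that lies in no earlier set, because no $C_j$ contains another.
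Hence we can prescribe $x$ on the first set and then choose the parities of all other sets freely. This has two
consequences. First, $\max\phi=m$. Second, for each $j$, every value of $x_{C_j}$ occurs in
$B:=\{x\mid\phi(x)\le1\}$. By (H1), the uniform distribution on $B$ then has the same mean as an element of $\E$, so $B$
lies in no facet. Lemma \ref{L4}(i) gives $\kappa\ge m$.

\medskip
\noindent{\bf (Step 2):}\quad
Consider $r\ge3$ binary variables whose maximal interaction sets are all subsets of size $r-1$. We show $\kappa=\infty$.

The affine functions are exactly the functions on $\{0,1\}^r$ whose sum over the even words equals their sum over the odd
words. There are $N:=2^{r-1}\ge4$ words of each parity. Let $\phi$ equal $1$ on the even words, $0$ on one odd word $o$, and
$N/(N-1)$ on the other odd words. Then $\phi$ is affine, and $B:=\{\phi\le1\}$ consists of the even words and $o$.

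A nonnegative affine function that vanishes on the even words is zero, so $B$ lies in no facet. On the other hand, take two
odd words different from $o$. The difference of their indicator functions is affine and vanishes on $B$. Hence
$\aff B\ne\aff A$, and Lemma \ref{L4}(ii) gives $\kappa=\infty$.

\medskip
\noindent{\bf (Step 3):}\quad
Let the model be nondecomposable. By (H2), there is a set $I$ of variables of one of two kinds. Either $I$ is a minimal set of
pairwise joined variables that is contained in no $C_j$, or $I$ induces a cycle of length at least $4$. The maximal sets among
the $C_j\cap I$ are, in the first case, all subsets of $I$ of size $|I|-1$, where $|I|\ge3$. In the second case, they are the
edges of the cycle.

We fix the variables outside $I$ and restrict each variable in $I$ to two values. The resulting subset of $\Omega$ is the zero set
of a nonnegative affine function, so it is the part of $A$ in a face. Its configuration is that of the binary hierarchical model
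with the above interaction sets. In the first case, this is the model of Step 2. In the second case, requiring two neighboring
variables to be equal defines a further face, which carries the model of the cycle that is shorter by one. By repeating this, we
reach the cycle of length $3$, which is the model of Step 2 with $r=3$. In both cases, Lemma \ref{L5} gives $\kappa(\E)=\infty$.
\qed

\end{document}
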